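# Short Convergence Proofs for Optimistic Policy Iteration and Semismooth Newton Methods in Risk-Averse Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gargiani, Micheli, Tsiamis and Lygeros proved that risk-averse optimistic policy iteration converges from every initial vector. We derive this theorem from one inequality: along the inner iterates, the largest upward move shrinks by the discount factor at every step. A bounded sequence with this property converges, and its limit solves the Bellman equation. The proof needs no shift of the initial vector, no ordering invariant and no comparison with value iteration. The same inequality gives an explicit rate. We also give self-contained proofs of the other three convergence theorems of that work. The local superlinear convergence of the fully linearized method is obtained without its smoothness assumption.

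## 1 Introduction

Markov Decision Processes (MDPs) describe decisions taken sequentially under uncertainty. When rare and expensive outcomes matter, the expected cost can be replaced by a nested coherent risk measure. Ruszczyński [14] showed that the resulting problem still has a Bellman equation, and that value and policy iteration carry over.

In [7] Gargiani, Micheli, Tsiamis and Lygeros treat this equation with three semismooth Newton methods, called SNMI, SNMII and SNMIII. They also study an inexact form of SNMII, risk-averse optimistic policy iteration (OPI). They prove four convergence theorems. We regard the global convergence of OPI [7, Theorem 7], which has by far the longest proof, as the main one, but we treat all four.

OPI has a long history, see Puterman and Shin [13] for the risk-neutral case and Kaufman and Schaefer [8] for robust MDPs. The usual analysis starts from a vector that the Bellman operator does not increase, and traps the iterates between the optimal cost and value iteration. Recent treatments of more general models keep this condition on the start [10, 11]. Arbitrary starts are handled by adding a constant to the initial vector [1, 7], or by carrying error terms through the upper and lower bounds [2, 4, 15]. We show that these bounds can be dispensed with. In particular:

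1. we prove [7, Theorem 7] in one paragraph, for all initial vectors, numbers of inner steps and choices of greedy policies (Theorem 4), and we deduce a rate (Corollary 5);
2. we prove the monotone convergence of SNMI [7, Theorem 6] with the same one-sided estimate (Theorem 3);
3. we prove the local superlinear convergence of SNMIII [7, Theorem 8] without piecewise differentiability and without the theory of piecewise smooth Newton methods (Theorem 6).

The remaining result, [7, Theorem 3], follows from a standard one-line estimate, and we claim no new idea for it. We include it because its statement needs a small correction. Apart from elementary analysis, our proofs use only Banach's theorem: a contraction of $\mathbb R^n$ has exactly one fixed point.

Section 2 defines the operators and proves the only lemma we need. Section 3 covers the general Newton scheme, and Sections 4–6 cover the three methods. The main proof is in Section 5 and depends only on Section 2. Section 7 records a consequence for the cost of an iteration.

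### Notation

We write $\mathbb S^n$ for the set of probability vectors in $\mathbb R^n$, and $\|\cdot\|$ for the infinity norm and its induced matrix norm. Inequalities and minima of vectors are taken entry by entry. We set
$$|x|_+=\max\{0,x(1),\dots,x(n)\}.$$
This quantity is monotone and subadditive in $x$, it vanishes exactly when $x\le0$, and $\|x\|=\max\{|x|_+,|-x|_+\}$.

## 2 Risk-Averse Markov Decision Processes

The setting is that of [7]. Each state $i\in\{1,\dots,n\}$ has a nonempty action set $\mathcal A(i)\subseteq\{1,\dots,m\}$. The stage costs satisfy $|g(i,a)|\le R$, and $\gamma\in(0,1)$ is the discount factor. A policy $\pi$ selects an action $\pi(i)\in\mathcal A(i)$ in each state. We write $\Pi$ for the finite set of policies and put $g_\pi(i)=g(i,\pi(i))$.

The risk-transition map is given in its dual form
$$\chi(u,P(i,a))=\max_{p\in\mathcal P(i,a)}\langle p,u\rangle,$$
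where $P$ is the nominal kernel and each $\mathcal P(i,a)\subseteq\mathbb S^n$ is nonempty, convex and compact. The risk-averse Bellman operators are
$$(D_\pi u)(i)=g_\pi(i)+\gamma\max_{p\in\mathcal P(i,\pi(i))}\langle p,u\rangle,\qquad Du=\min_{\pi\in\Pi}D_\pi u.$$
A policy is *greedy* for $v$ if $D_\pi v=Dv$. One always exists, since actions are chosen state by state.

For $v\in\mathbb R^n$, let $P^v_\pi$ be any matrix whose $i$-th row maximizes $\langle p,v\rangle$ over $\mathcal P(i,\pi(i))$, for every $i$. Freezing these rows gives the operators
$$T^v_\pi u=g_\pi+\gamma P^v_\pi u,\qquad T^vu=\min_{\pi\in\Pi}T^v_\pi u.$$
By definition, for all $u,v$ and $\pi$,
$$T^vu\le Du\le D_\pi u,\qquad T^vv=Dv.\tag{1}$$
All results below hold however ties among greedy policies and maximizing rows are resolved.

The following lemma combines the familiar monotonicity and contraction properties.

**Lemma 1.** *Let $F$ be any of $D$, $D_\pi$, $T^v$, $T^v_\pi$. For all $u,u'\in\mathbb R^n$,*
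$$|Fu-Fu'|_+\le\gamma\,|u-u'|_+,\qquad\|Fu\|\le R+\gamma\|u\|.$$

*Proof.* Every $p\in\mathbb S^n$ satisfies $\langle p,u\rangle\le\langle p,u'\rangle+|u-u'|_+$ and $|\langle p,u\rangle|\le\|u\|$. Multiply by $\gamma$, add the stage cost, and take the maxima and minima that define $F$. ∎

Exchanging $u$ and $u'$ shows that $F$ is a $\gamma$-contraction, so it is continuous and has a unique fixed point. We denote the fixed point of $D$ by $v^*$. It is the optimal risk-averse cost [14, Theorem 4], although the proofs do not use this interpretation.

## 3 Semismooth Newton Methods

Let $r(v)=v-Dv$. A general semismooth Newton method picks a model $\xi(v_k,\cdot)$ from a family $\Xi(v_k)$ of self-maps of $\mathbb R^n$ and defines $v_{k+1}$ by
$$r(v_k)+\xi(v_k,v_{k+1}-v_k)=0.\tag{2}$$
The next theorem holds in any norm.

**Theorem 2** (cf. [7, Theorem 3]). *Suppose that every model is a bijection with an $L$-Lipschitz inverse. Suppose also that*
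$$\|r(v)+\xi(v,v^*-v)\|\le C\|v-v^*\|^2\tag{3}$$
*for all $v$ in a ball $\mathcal U$ centered at $v^*$ and all $\xi(v,\cdot)\in\Xi(v)$. If $v_0\in\mathcal U$ and $q=LC\|v_0-v^*\|<1$, then $v_k\to v^*$ Q-quadratically.*

*Proof.* If $v_k\in\mathcal U$, then (2) and (3) give
$$\|v^*-v_{k+1}\|\le L\,\|\xi(v_k,v^*-v_k)-\xi(v_k,v_{k+1}-v_k)\|\le LC\|v_k-v^*\|^2.$$
By induction, each step multiplies the error by at most $q$, so the iterates stay in $\mathcal U$ and converge. ∎

This is the classical argument, as in [7] and [5, Section 7.2]. In [7] the set $\mathcal U$ is an arbitrary neighborhood, but the proof there also needs it to be a ball. To see this, take one state, $g=0$ and $\gamma=1/2$, so that $r(v)=v/2$ and $v^*=0$. Let $\xi(v,d)=\eta(v)d$, where $\eta(4)=2/3$, $\eta(\pm1)=1/4$ and $\eta=1/2$ elsewhere. Then $L=4$, and (3) holds on $\mathbb R\setminus\{\pm1\}$ with $C=1/24$. The start $v_0=4$ has $q=2/3$, yet the iterates are $4,1,-1,1,-1,\dots$

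The three methods of [7] use the models $\xi(v,d)=d+Dv-F(v+d)$, where $F$ is $T^v$, $D_\pi$ or $T^v_\pi$, and $\pi$ is greedy for $v$. Equation (2) then says that the next iterate is the fixed point of $F$.

## 4 SNM I

The first method is defined by $v_{k+1}=T^{v_k}v_{k+1}$, so each iteration solves a risk-neutral MDP.

**Theorem 3** ([7, Theorem 6]). *For every $v_0\in\mathbb R^n$, the iterates of SNMI satisfy $v_{k+1}\ge v_k$ for $k\ge1$ and converge to $v^*$.*

*Proof.* For $k\ge1$, (1) gives $v_k=T^{v_{k-1}}v_k\le Dv_k=T^{v_k}v_k$. Hence
$$|v_k-v_{k+1}|_+\le|T^{v_k}v_k-T^{v_k}v_{k+1}|_+\le\gamma\,|v_k-v_{k+1}|_+,$$
which forces $v_k\le v_{k+1}$. Since $\|v_{k+1}\|\le R+\gamma\|v_{k+1}\|$, the sequence is bounded and therefore converges. Its limit is $v^*$ because
$$\|Dv_k-v_{k+1}\|=\|T^{v_k}v_k-T^{v_k}v_{k+1}\|\le\gamma\|v_k-v_{k+1}\|\to0.\qquad∎$$

## 5 SNM II

The second method is Ruszczyński's policy iteration: it solves $v_{k+1}=D_{\pi_{k+1}}v_{k+1}$ with $\pi_{k+1}$ greedy for $v_k$. The optimistic variant replaces this nonlinear solve by finitely many applications of $D_{\pi_{k+1}}$.

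> **Algorithm 1** (Risk-averse OPI [7, Algorithm 3]).
> Given $v_0\in\mathbb R^n$ and positive integers $w_0,w_1,\dots$, repeat for $k=0,1,\dots$:
> 1. choose a policy $\pi_{k+1}$ that is greedy for $v_k$;
> 2. set $v_{k+1}=(D_{\pi_{k+1}})^{w_k}v_k$.

These iterates need not be monotone. However, a change of policy can only lower the next inner iterate. So Banach's estimate for successive differences remains true for their positive parts, and this is enough.

**Theorem 4** ([7, Theorem 7]). *For every $v_0\in\mathbb R^n$, the iterates of Algorithm 1 converge to $v^*$.*

*Proof.* List all inner iterates in one sequence, $x_0=v_0$ and $x_{t+1}=F_tx_t$. Here $F_t=D_{\pi_{k+1}}$ for $t_k\le t<t_{k+1}$, with $t_k=\sum_{j<k}w_j$, so that $x_{t_k}=v_k$. For $t\ge1$, either $F_t=F_{t-1}$ or $F_tx_t=Dx_t$. In both cases $x_{t+1}\le F_{t-1}x_t$, and Lemma 1 gives
$$|x_{t+1}-x_t|_+\le|F_{t-1}x_t-F_{t-1}x_{t-1}|_+\le\gamma\,|x_t-x_{t-1}|_+.\tag{4}$$
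Thus the upward moves of each coordinate have a finite sum. The sequence is bounded, since $\|x_{t+1}\|\le R+\gamma\|x_t\|$, so the downward moves also have a finite sum. Hence $x_t$ converges. Letting $k\to\infty$ in $x_{t_k+1}=Dx_{t_k}$ shows that the limit is $v^*$. ∎

For comparison, the proof in [7] follows the textbook argument [1, Section 2.3], which has five steps:

1. establish how the operators act on constant shifts;
2. shift $v_0$ to a vector $\bar v_0\ge D\bar v_0$ and check that the same policies remain greedy;
3. show by induction that $\bar v_k\ge D\bar v_k$ along the shifted run;
4. bound $\bar v_k$ from above and below by means of value iteration;
5. show that the shifted and original runs have the same limit.

The proofs for abstract monotone contractions in [4] and [2, Section 2.5.1] avoid the shift. They bound the violation of $v_k\ge Dv_k$ and propagate it through both bounds of step 4. The risk-neutral analysis in [15] follows three coupled error vectors.

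The decay of the one-sided residual is not new. It is an ingredient of [2, 4, 15], and Tsitsiklis [16] uses a stochastic counterpart. The convergence of bounded sequences with summable increases is also standard. What we have not seen before is that this decay, read along the inner iterates, already makes them converge, so that no estimate of $v_k-v^*$ is needed.

Such an estimate can still be recovered from (4). The next bound has the form known in the risk-neutral case [15].

**Corollary 5.** *The iterates of Algorithm 1 satisfy*
$$\|v_k-v^*\|\le\frac{2\gamma^k}{1-\gamma}\,\|v_0-v^*\|.$$

*Proof.* Put $\beta_t=\gamma^t|Dv_0-v_0|_+/(1-\gamma)$ and $h_t=|x_t-v^*|_+ +\beta_t$. By (4),
$$|x_{t+1}-x_t|_+\le\beta_t-\beta_{t+1},$$
so $h_t$ is non-increasing. Summing from $t$ to infinity gives $|v^*-x_t|_+\le\beta_t$, and hence $\|x_t-v^*\|\le h_t$. At the times $t=t_k$ we have $x_{t+1}=Dx_t$, so $h_{t+1}\le\gamma h_t$ by Lemma 1. Therefore $\|v_k-v^*\|\le\gamma^kh_0$. Finally, $\|Dv_0-v_0\|\le(1+\gamma)\|v_0-v^*\|$ gives $h_0\le2\|v_0-v^*\|/(1-\gamma)$. ∎

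## 6 SNM III

The third method solves the linear system $v_{k+1}=T^{v_k}_{\pi_{k+1}}v_{k+1}$, with $\pi_{k+1}$ greedy for $v_k$. It is the analogue of the Pollatschek–Avi-Itzhak algorithm for stochastic games [12], which can cycle [17].

In [7, Theorem 8] local convergence is proved for piecewise continuously differentiable $\chi$, by appeal to [5, Theorem 7.2.15]. The next proof needs neither the assumption nor that theorem.

**Theorem 6.** *For every $v_0$, the SNMIII sequence exists and is unique once ties are resolved. For every $\varepsilon>0$ there is a ball centered at $v^*$ such that*
$$\|v_{k+1}-v^*\|\le\varepsilon\|v_k-v^*\|$$
*whenever $v_k$ lies in it. In particular, SNMIII converges Q-superlinearly from every $v_0$ close enough to $v^*$.*

*Proof.* Each step has a unique solution by Lemma 1. Call a pair $(\pi,M)$ *active* at $v$ if the $i$-th row of $M$ lies in $\mathcal P(i,\pi(i))$ for every $i$, and
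$$g_\pi+\gamma Mv=D_\pi v=Dv.$$
These are exactly the pairs $(\pi,P^v_\pi)$ that the method may use at $v$.

Let $\delta=(1-\gamma)\varepsilon$. For $v$ close enough to $v^*$, every pair $(\pi,M)$ active at $v$ satisfies $\|M-M^*\|\le\delta$ for some pair $(\pi,M^*)$ active at $v^*$. Otherwise, take violating pairs at points tending to $v^*$. Along a subsequence the policy is constant and the matrices converge. The limiting pair is active at $v^*$ by continuity, a contradiction.

Apply this to $v=v_k$ and the pair used at that step. The rows of $M^*$ are maximizers at $v^*$, and those of $M$ are maximizers at $v_k$, over the same sets. Hence
$$0\le(M^*-M)v^*\le(M^*-M)(v^*-v_k).\tag{5}$$
Subtracting $v_{k+1}=g_\pi+\gamma Mv_{k+1}$ from $v^*=g_\pi+\gamma M^*v^*$ gives
$$v^*-v_{k+1}=\gamma M(v^*-v_{k+1})+\gamma(M^*-M)v^*.$$
By (5), $(1-\gamma)\|v_{k+1}-v^*\|\le\gamma\delta\|v_k-v^*\|$, which proves the bound. The choice $\varepsilon=1/2$ gives an invariant ball on which the method converges. Since $\varepsilon$ is arbitrary, the convergence is Q-superlinear. ∎

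Inequality (5) is the usual reason why convex functions are semismooth, a fact due to Mifflin [9]. Compactness is used in a similar way for Howard's algorithm in [3].

The paper [7] also deduces local quadratic convergence of all three methods for Conditional Value at Risk at level $\zeta$, where $\mathcal P(i,a)=\{p\in\mathbb S^n:p\le P(i,a)/\zeta\}$. This follows from the next statement, an instance of the known finite termination of Newton methods on piecewise affine equations (see, e.g., [6]).

**Proposition 7.** *If every $\mathcal P(i,a)$ is a polytope, then each of SNMI, SNMII and SNMIII reaches $v^*$ in one step from every $v$ close enough to $v^*$.*

*Proof.* There are finitely many policies and vertices, and strict inequalities persist under small perturbations. So, for $v$ near $v^*$, every policy greedy for $v$ is greedy for $v^*$, and every vertex that is a maximizer at $v$ is one at $v^*$. The latter extends to all maximizers at $v$, since they are convex combinations of maximizing vertices. For $\pi$ greedy for $v$ we obtain $T^vv^*=T^v_\pi v^*=D_\pi v^*=v^*$. Thus $v^*$ is the fixed point that each method computes. ∎

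## 7 Computational Considerations

A full greedy step solves up to $nm$ convex programs, while an application of $D_\pi$ solves $n$. The proof of Theorem 4 uses greediness only through two facts:

- $F_tx_t\le F_{t-1}x_t$ for all $t\ge1$;
- for each state $i$, $x_{t+1}(i)=(Dx_t)(i)$ for infinitely many $t$.

Both remain true if each step re-optimizes the action in only some states, provided that every state is re-optimized infinitely often. The same proof then gives convergence from every initial vector and policy. Cycling through the states one at a time costs at most $n+m-1$ convex programs per step. The argument does require all entries of $x_t$ to be updated together. With asynchronous value updates, convergence can fail even in the risk-neutral case [18].

## 8 Conclusions & Future Work

The global convergence of risk-averse OPI follows from inequality (4) and boundedness. The same one-sided estimate handles SNMI, and compactness gives the local superlinear convergence of SNMIII for every risk measure in the framework of [7]. A natural next step is to find equally short arguments when the inner convex programs are solved only approximately or from samples.
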